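# A Strongly Polynomial Time Algorithm for an LP Problem with a Pre-Leontief Coefficient Matrix and Few Supply Vertices

Claude

*Autonomous unpublished manuscript*

**Abstract** Nakayama, Anazawa and Iwaki solved the uncapacitated generalized minimum cost flow problem with $m$ vertices and $n\ge m$ edges in $O(mn\max\{n,m\log^2m\})$ time, provided that no vertex has a supply. We allow $k$ supply vertices and any number of demand vertices. For rational data, we show that the supplies cost only a factor polynomial in $k$. The problem is solved in strongly polynomial time $\tilde O(m^2n+(k+1)^C(mn+m^3))$ deterministically, and in expected time $\tilde O(m^{3/2}n^{3/4}+(k+1)^C(mn+m^{9/4}))$ with randomization, where $C$ is an absolute constant. For polylogarithmic $k$, these bounds match, up to logarithmic factors, the best published strongly polynomial bounds for $k=0$. The algorithm reduces the problem by reweighting to generalized transportation problems with $k$ sources, each of which is solved in $k^{O(1)}\tilde O(m^2)$ time.

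**Keywords:** Linear programming, generalized flow, strongly polynomial time algorithm, pre-Leontief matrix, parametric search

## 1. Introduction

This paper removes the sign condition on the right-hand side from a strongly polynomial time result on pre-Leontief linear programs. The price is polynomial in the number of entries that violate the condition. We consider
$$\mathbf P:\ \min\{c^\top x: Ax=b,\ x\ge0\},\qquad \mathbf D:\ \max\{b^\top y: A^\top y\le c\},$$
where the data are rational, $A$ is $m\times n$ with $m\le n$, and

**(A)** each column of $A$ has at most one positive and at most one negative entry.

Then $\mathbf P$ is a generalized minimum cost flow problem in an uncapacitated network with vertex set $V=\{1,\dots,m\}$. Let $S=\{v:b_v<0\}$ be the set of *supply vertices*, and put $k=|S|$.

For $k=0$, Adler and Cosares [1] reduced $\mathbf P$ to a system with two variables per inequality (TVPI). Nakayama, Anazawa and Iwaki [13, Theorem 5.3] gave an $O(mn\max\{n,m\log^2m\})$ time algorithm, which also computes Veinott's partition of $A$. If the partition is not required, TVPI algorithms give $\tilde O(m^2n)$ time deterministically [3, 7] and $\tilde O(mn+m^{3/2}n^{3/4})$ expected time [9].

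These results use the fact that, for $b\ge0$, a greatest feasible point of $\mathbf D$ is optimal. A single supply destroys this property. For fixed $k$ one can apply multidimensional parametric search [15], but the exponent of the running time then grows with $k$. Dadush, Koh, Natura, Olver and Végh [4, 5] gave the first strongly polynomial time algorithm for arbitrary $b$. Their analysis yields $\tilde O(mn^{5/2})$ interior point iterations, each of which solves linear systems. General LP is now also known to be strongly polynomial, with a much larger exponent; see [11].

Our main result, Theorem 5.1, solves $\mathbf P$ under (A) in time
$$\tilde O\big(m^2n+(k+1)^C(mn+m^3)\big),\quad\text{or expected time}\quad \tilde O\big(m^{3/2}n^{3/4}+(k+1)^C(mn+m^{9/4})\big).$$
For polylogarithmic $k$, the total number of operations is thus smaller than the above bound on the number of iterations. We do not estimate the constant $C$. We claim no improvement over [3, 7, 9] for $k=0$, or over [4] when $k$ is comparable to $m$.

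The discussion has four parts.

- (i) Section 2 rewrites $\mathbf D$ as the maximization of a concave function of $k$ variables.
- (ii) Section 3 solves a *child problem*, in which only a short list of paths leads to each demand vertex.
- (iii) Section 4 shows how a few comparisons with the optimal potential of a supply vertex would reveal the right paths.
- (iv) Section 5 dispenses with the answers to these comparisons. It keeps weights on all possible answers and adjusts them by solving child problems.

Several ingredients are borrowed. The reweighting is Clarkson's [2], and parametric search is Megiddo's [12]. Section 4 adapts the repeated squaring of [3] and the vertex sampling of [9]. The polytopes $Q(\lambda)$ of Section 3 resemble the dual of Wayne's minimum ratio circuit problem [16], and we round them in the spirit of Lenstra [10]. Our settled indices are akin to the trapped variables of Natura [14]. Controlling number sizes by decomposing points into vertices is an idea of [4, 5].

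## 2. Preliminaries

### 2.1. Conventions and two quoted theorems

Time means the number of arithmetic operations and comparisons. An algorithm is *strongly polynomial* if its time is polynomial in $m,n$ and all rational numbers in it, taken in lowest terms, have size polynomial in the input size. The matrix $A$ is given by its nonzero entries. After clearing denominators, we assume that the input is integral. The symbol $\tilde O$ hides a fixed power of a logarithm, independent of $k$.

A system $A^\top y\le c$ with (A) is called *monotone*. Its solution set is closed under componentwise minimum and maximum. If this set is nonempty and bounded, it has a least and a greatest point.

**Theorem 2.1.** ([3, 9]) *Consider a monotone system with $p$ variables, $r\ge p$ inequalities and a bounded solution set. One can find its least and greatest points, or detect infeasibility,*

1. *in $\tilde O(p^2r)$ time deterministically;*
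2. *in $\tilde O(pr+p^{3/2}r^{3/4})$ expected time by a Las Vegas algorithm.*

*The first algorithm makes its comparisons in $\tilde O(p)$ parallel batches. Every number in it that depends on the right-hand sides is a linear form in them, with coefficients of polynomial size.*

The last two properties are the ones used for parametric search in [16].

**Theorem 2.2.** ([6, Section 4.3]) *Let a convex body $K\subset\mathbb R^d$ be given by a membership oracle, together with a ball inside $K$ and a ball containing $K$. For $\epsilon>0$, one can deterministically find a point of $K$ whose last coordinate is within $\epsilon$ of the maximum. The numbers of oracle calls and bit operations are polynomial in $d$ and in the encoding lengths of $\epsilon$ and the balls.*

In [6] the output may lie slightly outside $K$. Running the algorithm with higher accuracy and moving the output toward the center of the inner ball gives the form above.

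### 2.2. Reduction to a nondegenerate problem

Write $\mathcal Y=\{y:A^\top y\le c\}$ and $T=V\setminus S$.

**Assumption 2.1.** $\mathcal Y$ is bounded and has an interior point, $b_t>0$ for all $t\in T$, and $\mathbf D$ has a unique optimal solution $y^*$, at which exactly $m$ constraints are tight.

**Lemma 2.1.** *To solve $\mathbf P$, including the detection of infeasibility and unboundedness, it suffices to solve $\mathbf D$ for at most two instances with (A), $m$ rows, $O(n)$ columns and the same set $S$. Each of them either has $\mathcal Y=\emptyset$ or satisfies Assumption 2.1. The reduction takes $O(n+m^2)$ time.*

**Proof.** For an integer matrix, let $\Delta$ be the product, over its columns, of one plus the $\ell_1$-norm of the column. This number bounds all subdeterminants.

Let $M$ exceed $\Delta$ for $\binom{A}{c^\top}$, and append the columns $\pm\mathbf e_v$ $(v\in V)$ with cost $M$. By Cramer's rule, if the original $\mathbf D$ has a feasible or an optimal solution, then it has one with $\|y\|_\infty<M$.

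If the new dual is infeasible, the original $\mathbf P$ is infeasible or unbounded, and a second run with $c=0$ decides which. Otherwise take an optimal solution of the new primal. If it vanishes on the appended columns, it solves $\mathbf P$. If it does not, complementary slackness shows that $\mathbf P$ is infeasible.

Next compute $\Delta$ for the enlarged matrix bordered by $b$ and $c$, and put $\varepsilon=1/(\Delta+2)$. Replace $b_i$ by $b_i+\varepsilon^i$ and $c_j$ by $c_j+\varepsilon^j$. For any basis, multiply a basic primal value or a nonbasic dual slack by the determinant of the basis. The result is a nonzero polynomial in $\varepsilon$ with integer coefficients of absolute value at most $\Delta$. It therefore has the sign of its first nonzero coefficient.

Hence the perturbed problem is primal and dual nondegenerate, and its dual feasible or optimal bases remain so without the perturbation. If the unperturbed dual is feasible, its points are interior points of the perturbed one. The set $S$ is unchanged, and all other entries of $b$ become positive.

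Finally, a basis system is solved in $O(m^2)$ time, because column elimination preserves the bound of two nonzeros per column. □

From now on Assumption 2.1 is in force. A point of $\mathcal Y$ equals $y^*$ if and only if its tight columns form a basis with a nonnegative primal solution. This can be tested in $O(n+m^2)$ time.

Let $l$ and $u$ be the least and greatest points of $\mathcal Y$. We have $l_v<u_v$ for all $v$. If $k=0$, then $y^*=u$, so we assume $k\ge1$.

### 2.3. Lines and the potentials of the supply vertices

A *line from $v$ to $t$* is a nondecreasing affine function $\ell$ such that $y_t\le\ell(y_v)$ for all $y\in\mathcal Y$. The constant $u_t$ is a line. A column with two nonzeros is an edge $e=(i,j)$, and its constraint reads $y_j\le\ell_e(y_i)$ for a line $\ell_e$. Compositions of lines are lines, so every walk defines a line.

For $\zeta\in[l_v,u_v]$, let $Y^v(\zeta)$ be the greatest point of $\mathcal Y$ with $y_v\le\zeta$. Let $X^v(\zeta)$ be the least point of $\mathcal Y$ with $y_v\ge\zeta$.

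**Lemma 2.2.** *Given $l$ and $u$, the points $Y^v(\zeta)$ and $X^v(\zeta)$ can be computed in $\tilde O(n)$ time. We have $Y^v_v(\zeta)=\zeta$. The computation also yields a tree of edges tight at $Y^v(\zeta)$, directed away from $v$, which contains every $t$ with $Y^v_t(\zeta)<u_t$.*

**Proof.** Rescale the coordinates so that $l=\mathbf 0$ and $u=\mathbf 1$. Since both points are feasible, $\ell_e(\tau)\ge\tau$ on $[0,1]$ for each edge $e$.

Give $v$ the label $\zeta$ and all other vertices the label $1$. Run Dijkstra's algorithm with the updates $y_j\leftarrow\min\{y_j,\ell_e(y_i)\}$. By the inequality above, the label of a scanned vertex never decreases. The final labels therefore satisfy all edge constraints. They lie between $l$ and $u$, so they satisfy the remaining constraints too.

Each label is $1$ or the value at $\zeta$ of the line of a tree path. It thus bounds the corresponding coordinate of every feasible point with $y_v\le\zeta$. The case of $X^v$ is symmetric. □

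Consequently, $Y^v_t$ is the minimum of finitely many lines and is concave. Every line from $v$ to $t$ is at least $Y^v_t$ on $[l_v,u_v]$. Lemma 2.2 provides a *supporting line* at $\zeta$, that is, one which equals $Y^v_t$ at $\zeta$, for all $t$ at once.

On the box $Z=\prod_{s\in S}[l_s,u_s]$ define
$$y(z)=\min_{s\in S}Y^s(z_s),\qquad F(z)=\sum_{t\in T}b_t\min_{s\in S}Y^s_t(z_s)+\sum_{s\in S}b_sz_s .$$

**Proposition 2.1.** *The restriction $z^*$ of $y^*$ to $S$ is the unique maximizer of $F$, and $y(z^*)=y^*$.*

**Proof.** We have $y(z)\in\mathcal Y$ and $y(z)_s\le z_s$. Since $b_s<0$, it follows that $F(z)\le b^\top y(z)\le b^\top y^*$. Equality throughout forces $y(z)=y^*$ and $z=z^*$. On the other hand, $y(z^*)\ge y^*$ gives $F(z^*)\ge b^\top y^*$. □

## 3. Solution of a Child Problem

For each $t\in T$, let $E_t$ be a nonempty set of at most $a$ indices, these sets being disjoint. Each $e\in E_t$ carries a nondecreasing affine function $\ell_e(z)$ of one coordinate of $z$. The *child problem* is to maximize
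$$\Phi(z)=\sum_{t\in T}b_t\psi_t(z)+\sum_{s\in S}b_sz_s,\qquad \psi_t(z)=\min_{e\in E_t}\ell_e(z),$$
over $Z$. It is the dual of a generalized transportation problem with $k$ sources, and it may be degenerate.

For $e\in E_t$ define the slack $\sigma_e(z)=\ell_e(z)-\psi_t(z)$. We add $2k$ further indices, with slacks $z_s-l_s$ and $u_s-z_s$. Let $N$ be the total number of indices. In this section, $O^*$ hides a factor polynomial in $k$, $a$ and $\log N$.

Write the child problem as an LP in the variables $z_s$ and $y_t$, with constraints $y_t\le\ell_e(z)$ and $z\in Z$. Fix a basic optimal vector $x^*\ge0$ of multipliers, which is used only in the analysis. By duality, $\sum_{e\in E_t}x_e^*=b_t$ and
$$g(z):=\max_Z\Phi-\Phi(z)=\sum_e x^*_e\sigma_e(z)\qquad(z\in Z).\tag{3.1}$$

The algorithm keeps bounds $U_e\in(0,\infty]$ with $U_e\ge x_e^*$, and it never increases them. Initially $U_e=b_t$ for $e\in E_t$, and $U_e=\infty$ for the other indices. Call $e$ *settled* if $U_e\le8kx_e^*$.

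**Lemma 3.1.** *At any time, at most $2k$ indices with $x_e^*>0$ are unsettled.*

**Proof.** The support of $x^*$ has at most $|T|+k$ elements and meets every $E_t$. Hence all but at most $2k$ of its elements are the only support element of some $E_t$. Such an element has $x_e^*=b_t$ and is settled from the start. □

The algorithm cannot recognize the settled indices. It keeps a set $B$ of indices with finite $U_e$ that contains all of them. Define
$$Q(\lambda)=\{z\in Z:U_e\sigma_e(z)\le\lambda\ \ (e\in B)\},\qquad \pi(z)=\sum_{e\in B}U_e\sigma_e(z).$$
For $e\in B\cap E_t$, the condition says that $\ell_e(z)-\ell_{e'}(z)\le\lambda/U_e$ for all $e'\in E_t$. Thus $Q(\lambda)$ is given by a monotone system with $k$ variables and $O(aN)$ inequalities.

### 3.1. Approximate maximization

Put $\rho=k4^k$. A *frame* of a polytope $Q\subset\mathbb R^k$ consists of a point $\bar z$ and a basis $\delta^1,\dots,\delta^k$ of $\mathbb R^k$ such that
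$$\bar z\pm\delta^i\in Q\ \ (1\le i\le k),\qquad Q\subseteq\bar z+\sum_i[-\rho,\rho]\,\delta^i .$$

**Lemma 3.2.** *With at most $k$ applications of Theorem 2.1 we can find a frame of $Q(\lambda)$, or conclude that $Q(\lambda)$ has no interior point.*

**Proof.** Number the coordinates $1,\dots,k$ and put $Q_0=Q(\lambda)$, which we may assume nonempty. For $i=1,\dots,k$, let $p^i$ and $q^i$ be the least and greatest points of $Q_{i-1}$, and put
$$\mu^i=(p^i+q^i)/2,\qquad d^i=q^i-p^i,\qquad Q_i=\{z\in Q_{i-1}:z_i=\mu^i_i\}.$$
If $Q_0$ has an interior point, then by induction $d_i^i>0$ and $\dim Q_i=k-i$. So we may stop if some $d^i_i=0$. Otherwise the $d^i$ form a triangular basis.

Let $z\in Q_{i-1}$ and $\tau=(z_i-\mu^i_i)/d^i_i\in[-\frac12,\frac12]$. Put $z'=(z+2|\tau|w)/(1+2|\tau|)$, where $w=p^i$ if $\tau\ge0$ and $w=q^i$ otherwise. Then $z'\in Q_i$ and
$$z=\mu^i+\tau d^i+(1+2|\tau|)(z'-\mu^i).$$
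Hence $Q_{i-1}-Q_{i-1}\subseteq[-1,1]d^i+4(Q_i-Q_i)$. It follows that $Q_0-Q_0\subseteq\sum_i[-4^{k-1},4^{k-1}]d^i$. Therefore $\bar z=\frac1k\sum_i\mu^i$ and $\delta^i=d^i/(2k)$ form a frame. □

**Lemma 3.3.** *Let $Q$ have a given frame, let $G$ be continuous and concave on $Q$, and let $R>0$ satisfy $G(\bar z\pm\delta^i)\ge G(\bar z)-R$ for all $i$. For $\epsilon\in(0,1)$, we can find $z'\in Q$ with $G(z')\ge\max_QG-\epsilon R$ in time polynomial in $k$ and $\log(1/\epsilon)$. The data are accessed only through tests of the form*
$$z(\xi)\in Q\quad\text{and}\quad \tau R\le G(z(\xi))-G(\bar z),\qquad\text{where } z(\xi)=\bar z+\textstyle\sum_i\xi_i\delta^i.\tag{3.2}$$

**Proof.** Let $K$ be the convex set of pairs $(\xi,\tau)$ satisfying (3.2) and $\tau\ge-3$. It contains all pairs with $\|\xi\|_1\le1$ and $-3\le\tau\le-1$, and hence the ball of radius $1/k$ about $(0,-2)$.

On $K$ we have $\|\xi\|_\infty\le\rho$. Concavity on the segment from $z(-\xi/(k\rho))$ to $z(\xi)$ gives $\tau\le k\rho$. Now apply Theorem 2.2. □

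### 3.2. Judging a scale

Put $\eta=1/(64kN^2)$. The function $\Phi+\eta\pi$ is concave, since the coefficient of $\psi_t$ in it is at least $b_t(1-\eta N)>0$. Also, $0\le\pi\le N\lambda$ on $Q(\lambda)$.

**ScaleJudge**$(\lambda)$

**(Output)** One of the verdicts *thin*, *wide*, *safe* and *loose*.

**(S1)** Find a frame of $Q(\lambda)$. If $Q(\lambda)$ has no interior point, return *thin*.

**(S2)** Let $z^\circ$ minimize $\Phi$ among the points $\bar z\pm\delta^i$, and put $R=\Phi(\bar z)-\Phi(z^\circ)$. If $R>4N\lambda$, return *wide*.

**(S3)** By Lemma 3.3, with $5N\lambda$ in place of $R$, find $z'\in Q(\lambda)$ that maximizes $\Phi+\eta\pi$ over $Q(\lambda)$ to within $\eta\lambda/8$. Return *safe* if $\pi(z')\le\lambda/4$, and *loose* otherwise.

If $Q(\lambda)$ contains a maximizer of $\Phi$, then comparison with that maximizer shows that the point $z'$ of (S3) satisfies
$$g(z')\le\eta N\lambda+\eta\lambda/8\le2\eta N\lambda.\tag{3.3}$$

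**Lemma 3.4.** *If the verdict at $\lambda$ is safe, then every maximizer of $\Phi$ lies in $Q(\lambda/2)$. The verdict is safe for all sufficiently large $\lambda$.*

**Proof.** Suppose that a maximizer has $\pi>\lambda/2$. The segment joining it to $z'$ contains a point $z$ with $\pi(z)=\lambda/2$. Then $z\in Q(\lambda)$, and $\Phi(z)\ge\Phi(z')$ by concavity. Thus $z$ improves $\Phi+\eta\pi$ by at least $\eta\lambda/4$, contradicting (S3).

For large $\lambda$ we have $Q(\lambda)=Z$. The second claim follows because $\Phi$ and $\pi$ are bounded on $Z$. □

Call $\lambda$ *critical* if its verdict is not safe, but $Q(\lambda')$ contains a maximizer of $\Phi$ for some $\lambda'<\lambda$.

**Proposition 3.1.** *Given a critical $\lambda$, we can do one of the following in $O^*(N)$ time:*

1. *find an unsettled index in $B$;*
2. *decrease $U$, keeping $U\ge x^*$, so that at least one more index becomes settled.*

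**Proof.** All points of $Z$ near a maximizer in $Q(\lambda')$ belong to $Q(\lambda)$. So the verdict is not thin.

Suppose that it is loose. Some $e\in B$ has $U_e\sigma_e(z')>\lambda/(4N)$. By (3.1) and (3.3),
$$x_e^*\le g(z')/\sigma_e(z')<8\eta N^2U_e=U_e/(8k),$$
so $e$ is unsettled.

Suppose that it is wide. A *region* is a polytope obtained from $Z$ by prescribing, for each $t$, an index that attains $\psi_t$. On a region, $\Phi$ and all slacks are affine. The constructive proof of Carathéodory's theorem writes any point of $Z$, in $O^*(N)$ time, as a convex combination of at most $k+1$ vertices of a region containing it.

Apply Lemma 3.3 to $\Phi$ on $Q(\lambda)$ with $\epsilon=1/4$, decompose the resulting point, and take the best vertex $\hat w$. Then $g(\hat w)\le R/4$.

Next decompose $z^\circ$. For each vertex $w$ of this decomposition with $\Gamma_w:=\Phi(\hat w)-\Phi(w)\ge R/4$, set
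$$U_e\leftarrow\min\{U_e,\ 2\Gamma_w/\sigma_e(w)\}\qquad\text{for all $e$ with }\sigma_e(w)>0.\tag{3.4}$$
Since $g(w)=\Gamma_w+g(\hat w)$, such a vertex satisfies $\Gamma_w\le g(w)\le2\Gamma_w$. By (3.1), the new bounds are valid.

Let $g_0$ be the part of the sum (3.1) over the indices that were settled before the update. These indices lie in $B$, so $g_0(z^\circ)\le N\lambda<R/4$, whereas $g(z^\circ)\ge R$. Both functions are affine on the region. Hence some vertex $w$ of the decomposition satisfies
$$g(w)-2g_0(w)>R/2 .$$
This vertex has $\Gamma_w>R/4$ and is used in (3.4). The unsettled indices contribute more than half of $g(w)$. By Lemma 3.1, one of them, say $f$, has $x_f^*\sigma_f(w)>g(w)/(4k)$. After the update,
$$U_f\le2g(w)/\sigma_f(w)<8kx_f^*.\qquad\square$$

### 3.3. Finding a critical scale

**Proposition 3.2.** *In $O^*(N)$ time we can find a critical $\lambda$ or a maximizer of $\Phi$.*

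**Proof.** **ScaleJudge** is deterministic and takes $O^*(N)$ time. By Theorem 2.1 and Lemmas 3.2 and 3.3, it makes its comparisons in $O^*(1)$ batches. Here the minima $\psi_t$ are evaluated for all $t$ in parallel, and all inequalities of $Q(\lambda)$ are tested in parallel.

Once the outcomes of the earlier comparisons are fixed, each quantity compared is affine in $\lambda$. Indeed, $\lambda$ enters the monotone systems only through their right-hand sides, and the pairs $(\xi,\tau)$ in (3.2) depend only on earlier outcomes.

Following [12], we run the procedure with an indeterminate $\lambda\in(\lambda_-,\lambda_+)$, starting from $(0,\infty)$. For each batch, collect the roots of the compared affine functions that lie in this interval. Run **ScaleJudge** at a median root. Make that root the new $\lambda_+$ if the verdict is safe, and the new $\lambda_-$ otherwise. After logarithmically many such calls, no root remains and the batch is resolved. No monotonicity of the verdict is needed.

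After $O^*(1)$ calls in total, the verdict is constant on $(\lambda_-,\lambda_+)$. Moreover, it is safe at $\lambda_+$ if $\lambda_+<\infty$, and it is not safe at $\lambda_-$ if $\lambda_->0$. We apply Lemma 3.4 in each of three cases.

- The constant verdict is not safe. Then $\lambda_+<\infty$, and $(\lambda_-+3\lambda_+)/4$ is critical because it exceeds $\lambda_+/2$.
- It is safe and $\lambda_->0$. Then some value below $2\lambda_-$ is safe, so $\lambda_-$ is critical.
- It is safe and $\lambda_-=0$. The point $z'$ of (S3) is an affine function of $\lambda$ and satisfies (3.3) on the whole interval. Its value at $\lambda=0$ is a maximizer. □

**Theorem 3.1.** *The child problem can be solved by a deterministic strongly polynomial algorithm in $O^*(N^2)$ time.*

**Proof.** Start with $B=\{e:U_e<\infty\}$, and alternate Propositions 3.2 and 3.1. In case 1 of Proposition 3.1, delete the unsettled index from $B$. In case 2, reset $B=\{e:U_e<\infty\}$.

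The set $B$ always contains all settled indices. By Lemma 3.1 there are at most $2k$ resets, and there are at most $N$ consecutive deletions. So a maximizer is found within $(2k+1)(N+1)$ iterations.

It remains to bound the sizes of the numbers. Only $B$ and $U$ pass from one iteration to the next. By (3.4), a finite $U_e$ is either some $b_t$ or is determined by two vertices of regions. Its size is therefore polynomial in the size of the child problem, regardless of the number of iterations.

Within an iteration, the points $p^i,q^i$ of Lemma 3.2 jointly solve one nonsingular linear system of polynomial size. The pairs $(\xi,\tau)$ have $O^*(1)$ bits. Together with Theorem 2.1, this bounds the coefficients and the roots of all affine functions in Proposition 3.2. □

## 4. Search for Supporting Lines

Fix $s\in S$. In this section $\zeta\in(l_s,u_s)$ is unknown, and we may ask *questions* of the form "is $\zeta\ge\theta$?". Write $Y=Y^s(\zeta)$. We seek supporting lines of all $Y^s_t$ at $\zeta$, using few questions.

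**Lemma 4.1.** *Let $H\subseteq V$. Suppose that each $v\in H$ has several families of affine functions, with $J=n^{O(1)}$ functions in all. With $\tilde O(1)$ questions and in $\tilde O(J+|H|n)$ time, we can select from every family of every $v$ a function of least value at $Y_v$.*

**Proof.** Compute the lower envelope of each family, and sort all breakpoints belonging to the same $v$. We locate $Y_v$ among them by binary search, simultaneously for all $v$.

In each step, each $v$ needs to know whether $Y_v\ge\theta_v$ for one number $\theta_v$. This is trivial unless $\theta_v\in[l_v,u_v]$. In that case
$$Y_v\ge\theta_v\iff\text{some }y\in\mathcal Y\text{ has }y_s\le\zeta\text{ and }y_v\ge\theta_v\iff\zeta\ge X^v_s(\theta_v).$$
Compute these thresholds by Lemma 2.2 and sort them. A binary search with $O(\log m)$ questions then answers all of them. □

Let $1\le h\le m$ be an integer. A set $H\ni s$ is *good for $\zeta$* if it meets every directed path with $h$ vertices in the tree of Lemma 2.2 for $Y^s(\zeta)$. The set $V$ is always good.

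The following procedure keeps a line $\ell_{vt}$ from $v$ to $t$ for all $v\in H$ and $t\in V$. The selections within one repetition are made simultaneously, by Lemma 4.1.

**FindLines**$(s,H,h)$

**(Output)** A line from $s$ to each $t\in V$.

**(S1)** Let $\ell_{vv}$ be the identity, and let $\ell_{vt}$ be the constant $u_t$ for $t\ne v$.

**(S2)** Repeat $h$ times: for $v\in H$ and $t\in V$, select the new $\ell_{vt}$ from $\ell_{vt}$ and the lines $\ell_e\circ\ell_{vi}$, where $e=(i,t)$ is an edge.

**(S3)** Repeat $\lceil\log_2m\rceil$ times: for $v,t\in H$, select the new $\ell_{vt}$ from $\ell_{vt}$ and the lines $\ell_{wt}\circ\ell_{vw}$, where $w\in H$.

**(S4)** For each $t\in V$, select the output from $\ell_{st}$ and the lines $\ell_{wt}\circ\ell_{sw}$, where $w\in H$.

**Proposition 4.1.** *If $|H|=\tilde O(m/h)$, then **FindLines** asks $\tilde O(h)$ questions and takes $\tilde O(mn+(m/h)^3)$ time. If $H$ is good for $\zeta$, then its output consists of supporting lines at $\zeta$.*

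**Proof.** By Lemma 4.1, (S2) takes $\tilde O(h|H|n)$ time, and (S3) and (S4) take $\tilde O(|H|^3+|H|n)$ time. The lemma is used $h+O(\log m)$ times.

Call $(v,t)$ *exact* if $\ell_{vt}(Y_v)=Y_t$. Every line from $v$ to $t$ has value at least $Y_t$ at $Y_v$, so an exact pair stays exact. This covers the pairs $(s,t)$ with $Y_t=u_t$.

Any other $t$ is reached from $s$ by a tree path, which the vertices of $H$ cut into segments of at most $h$ tight edges. After (S2), the two ends of each segment form an exact pair. Each repetition of (S3) doubles the number of consecutive segments that an exact pair in $H$ can span. So $(s,w)$ becomes exact, where $w$ is the last vertex of $H$ on the path. Step (S4) appends the last segment. □

We shall view **FindLines** as a binary tree of intervals, called *cells*. The root is $[l_s,u_s]$, and $\zeta$ is regarded as an interior point of the current cell. A question whose threshold is interior to the cell splits it into two children. All other questions have forced answers. A cell is *final* if the procedure halts there.

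To spread the work evenly, let $W=\tilde O(mn+(m/h)^3)$ bound the running time. Whenever $\lceil W/h\rceil$ operations pass without a split, insert a question about the midpoint of the current cell. This adds at most $h$ questions. Store the memory of the procedure in a persistent balanced search tree, so that a run can be forked, at the price of a logarithmic slowdown. We obtain the following.

**Corollary 4.1.** *If $|H|=\tilde O(m/h)$, the tree of cells has depth at most $L=\tilde O(h)$. Splitting a cell and continuing both runs until they next split or halt takes $\tilde O(W/h)$ time.* □

## 5. Our Algorithm

### 5.1. Main algorithm

We would like to run **FindLines** on both sides of $z_s^*$, but we cannot answer its questions. Instead, for each $s\in S$ we keep a partition of $[l_s,u_s]$ into cells of its tree. The cells have positive weights with sum $\omega_s$. A cell is *heavy* if its weight exceeds $\omega_s/(4k)$.

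**FewSupplyMainAlgorithm**$(h)$

**(Output)** The optimal solution $y^*$.

**(S1)** If $h=1$, let $H=V$. Otherwise let $H$ consist of $\lceil(m/h)\ln(4km)\rceil$ independent uniformly random vertices. For each $s\in S$, start **FindLines**$(s,H\cup\{s\},h)$ and give its root cell weight $1$.

**(S2)** Repeat (S2.1)–(S2.4) $8kL$ times.

- **(S2.1)** While some cell is heavy and not final, split it and give each child half of its weight.
- **(S2.2)** For each $s$, group the cells greedily from left to right into *blocks*. A block is either one heavy cell or a maximal run of total weight at most $\omega_s/(4k)$. For $t\in T$, put into $E_t$ a supporting line of $Y^s_t$ at each endpoint of each block. Also put into $E_t$ the line from $s$ to $t$ output at each heavy cell.
- **(S2.3)** Find a maximizer $\hat z$ of this child problem. If $y(\hat z)=y^*$, stop.
- **(S2.4)** For each $s$, choose a block containing $\hat z_s$. Unless it is a heavy cell, double the weights of its cells.

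**(S3)** Return to (S1).

For the analysis, choose $\varepsilon_0>0$ so small that the set $\{\zeta:0<|\zeta-z_s^*|\le\varepsilon_0\}$ contains no breakpoint of any $Y^s_t$ and no endpoint of any cell. We require this for every $s$ and every possible $H$; only finitely many points are involved.

The *targets* of $s$ are those of the two points $z_s^*\pm\varepsilon_0$ that lie in $[l_s,u_s]$. There are at most $2k$ targets in all, and they do not depend on $H$. At a target, $Y^s_t$ has a unique supporting line. This *target line* agrees with $Y^s_t$ between $z_s^*$ and the target.

**Proposition 5.1.** *Suppose that, for every $s$, the set $H\cup\{s\}$ is good for the targets of $s$. Then the algorithm stops before reaching (S3).*

**Proof.** We first claim that every repetition that does not stop doubles the weight of a cell containing a target. Assume that no such cell is doubled. Let $\Phi'$ be obtained from the child function $\Phi$ by adding all target lines.

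We show that $\Phi'(\hat z)=\Phi(\hat z)$. Let $\zeta$ be a target of $s$, and let $I$ be the block chosen for $s$ in (S2.4).

- If $\zeta\in I$, then $I$ is a heavy cell and hence final. By Proposition 4.1, the target lines at $\zeta$ are already in the child problem.
- If $\zeta\notin I$, then an endpoint $\theta\ne\zeta$ of $I$ lies between $\zeta$ and $\hat z_s$. By concavity of $Y_t^s$, its supporting line at $\theta$ is no larger at $\hat z_s$ than its supporting line at $\zeta$.

In neither case do the target lines lower a minimum at $\hat z$. So $\Phi'(\hat z)=\Phi(\hat z)$.

Now $\Phi\ge\Phi'\ge F$ on $Z$, and $\Phi'=F$ near $z^*$. By Proposition 2.1, $z^*$ is a strict local maximizer of the concave function $\Phi'$, and hence its only maximizer. Since
$$\Phi'(\hat z)=\Phi(\hat z)\ge\Phi(z^*)\ge\Phi'(z^*),$$
we get $\hat z=z^*$, and the algorithm would have stopped. This proves the claim.

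Suppose that $r$ repetitions pass without stopping. Then the cell of some target, say of $s$, has been doubled at least $r/(2k)$ times. It has been halved at most $L$ times. Each repetition multiplies $\omega_s$ by at most $1+1/(4k)$. Therefore
$$2^{r/(2k)-L}\le\omega_s\le e^{r/(4k)}\le2^{0.37r/k},$$
which gives $r<8kL$. □

### 5.2. Complexity

**Theorem 5.1.** *There is an absolute constant $C$ with the following property. Let $\mathbf P$ have rational data, satisfy (A) and $m\le n$, and let $b$ have at most $k$ negative entries. Then we can find an optimal solution of $\mathbf P$, or determine that $\mathbf P$ is infeasible or that it is unbounded,*

1. *by a deterministic strongly polynomial algorithm in time*
$$\tilde O\big(m^2n+(k+1)^C(mn+m^3)\big);$$
2. *by a Las Vegas strongly polynomial algorithm in expected time*
$$\tilde O\big(m^{3/2}n^{3/4}+(k+1)^C(mn+m^{9/4})\big).$$

*The same holds if $b$ has at most $k$ positive entries.*

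**Proof.** Apply Lemma 2.1, and compute $l$ and $u$, or detect that $\mathcal Y=\emptyset$, by Theorem 2.1. If $S=\emptyset$ we are done. Otherwise take $k=|S|$ and consider one execution of (S1) and (S2).

The first execution of (S2.1) makes fewer than $8k$ splits for each $s$. Later, a cell can become heavy only by being doubled. The cells doubled for $s$ then have total weight at most $2\omega_s/(4k)$. So at most one of them is heavy, and its children are not. Hence there are $O(k^2L)$ splits. By Corollary 4.1 they take $\tilde O(k^2W)$ time.

Two consecutive blocks weigh more than $\omega_s/(4k)$, so each $s$ has $O(k)$ blocks. Thus (S2.2) uses Lemma 2.2 $O(k^2)$ times, and the child problem has $a=O(k^2)$ and $N=O(k^2m)$. By Theorem 3.1 and the optimality test of Section 2.2, one repetition takes $k^{O(1)}\tilde O(n+m^2)$ time apart from the splits. The total time is
$$k^{O(1)}\,\tilde O\big(mn+hm^2+(m/h)^3\big).$$

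For part 1, take $h=1$. Then $H=V$ is good, and Proposition 5.1 applies.

For part 2, take $h=\lceil m^{1/4}\rceil$. The tree of each target has at most $m$ directed paths with $h$ vertices. The sample misses a given one with probability at most $1/(4km)$. So the hypothesis of Proposition 5.1 holds with probability at least $1/2$, and the expected number of executions of (S1) is at most two. The output is always correct because of the test in (S2.3).

Every line that occurs is composed of polynomially many edge lines and constants $u_t$. Every cell endpoint is obtained from intersections of such lines by Lemma 2.2 and at most $L$ bisections. The weights are powers of two with polynomially bounded exponents. The point $\hat z$ affects later repetitions only through the choice of blocks. Together with Theorem 3.1, this shows that all numbers have polynomial size.

The last assertion follows by replacing $(A,b)$ with $(-A,-b)$. □

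**Corollary 5.1.** *For rational data and $m\le n$, the bounds of Theorem 5.1, with a suitable $C$, also hold for*

1. *problem $\mathbf P$ with (A), at most $k$ supply vertices, and capacities on at most $k$ edges;*
2. *problem $\mathbf P$ with at most two nonzeros of arbitrary signs in each column and at most $k$ nonzero entries in $b$.*

**Proof.** For part 1, consider a column $\gamma\mathbf e_j-\mathbf e_i$ with cost $c_e$ and capacity $\kappa\ge0$. Add a vertex $w$ with demand $\kappa$. Replace the column by $\mathbf e_w-\mathbf e_i$ with cost $c_e$ and $\mathbf e_w-\gamma\mathbf e_j$ with cost $0$, and decrease $b_j$ by $\gamma\kappa$. This gives an equivalent problem and creates at most one supply vertex.

For part 2 we use the doubling of [8]. Take the right-hand side $(b;-b)$, which has at most $k$ negative entries. Replace a column $\alpha$ satisfying (A) by $(\alpha;0)$ and $(0;-\alpha)$. Write any other column as $\alpha'+\alpha''$, with one nonzero in each summand, and replace it by $(\alpha';-\alpha'')$ and $(\alpha'';-\alpha')$. Both copies keep the original cost.

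A feasible $x$ gives the feasible pair $(x,x)$ at twice the cost. Conversely, subtracting the second group of equations from the first shows that a feasible pair $(x',x'')$ gives the feasible vector $(x'+x'')/2$ at half the cost. □

## 6. Conclusion

We extended the strongly polynomial time bound of [13] from right-hand sides of one sign to right-hand sides with $k$ entries of the opposite sign. The dependence on $k$ is polynomial, and the dependence on $m$ and $n$ matches, up to logarithmic factors, that of the best published strongly polynomial algorithms for TVPI systems.

Two facts make this possible. In a child problem, all but $2k$ of the positive optimal multipliers equal a known demand. In the original problem, at most $2k$ families of supporting lines determine the optimum.

The constant $C$ is large, mainly because Theorem 2.2 is used inside a parametric search, and it would be useful to reduce it. A deterministic algorithm for the child problem in $O^*(N)$ time would also be of interest, since that problem is the source of the term $hm^2$ in our analysis.

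## References

[1] I. Adler and S. Cosares: A strongly polynomial algorithm for a special class of linear programs. *Operations Research*, **39** (1991), 955–960.

[2] K.L. Clarkson: Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, **42** (1995), 488–499.

[3] E. Cohen and N. Megiddo: Improved algorithms for linear inequalities with two variables per inequality. *SIAM Journal on Computing*, **23** (1994), 1313–1347.

[4] D. Dadush, Z.K. Koh, B. Natura, N. Olver, and L.A. Végh: A strongly polynomial algorithm for linear programs with at most two nonzero entries per row or column. In *Proc. 56th ACM Symposium on Theory of Computing* (2024), 1561–1572.

[5] D. Dadush, Z.K. Koh, B. Natura, N. Olver, and L.A. Végh: Solving classes of linear programs with strongly polynomial straight line complexity in strongly polynomial time. arXiv:2610.26073 (2026).

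[6] M. Grötschel, L. Lovász, and A. Schrijver: *Geometric Algorithms and Combinatorial Optimization* (Springer, 1988).

[7] D.S. Hochbaum and J. Naor: Simple and fast algorithms for linear and integer programs with two variables per inequality. *SIAM Journal on Computing*, **23** (1994), 1179–1192.

[8] D.S. Hochbaum, N. Megiddo, J. Naor, and A. Tamir: Tight bounds and 2-approximation algorithms for integer programs with two variables per inequality. *Mathematical Programming*, **62** (1993), 69–83.

[9] A. Karczmarz: Improved strongly polynomial algorithms for deterministic MDPs, 2VPI feasibility, and discounted all-pairs shortest paths. In *Proc. ACM-SIAM Symposium on Discrete Algorithms* (2022); arXiv:2110.15070.

[10] H.W. Lenstra, Jr.: Integer programming with a fixed number of variables. *Mathematics of Operations Research*, **8** (1983), 538–548.

[11] Y. Li, J. Tang, and C. Fang: Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations. arXiv:2612.15390 (2026).

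[12] N. Megiddo: Applying parallel computation algorithms in the design of serial algorithms. *Journal of the ACM*, **30** (1983), 852–865.

[13] A. Nakayama, T. Anazawa, and Y. Iwaki: A strongly polynomial time algorithm for an LP problem with a pre-Leontief coefficient matrix. *Journal of the Operations Research Society of Japan*, **65** (2022).

[14] B. Natura: Circuit diameter of polyhedra is strongly polynomial. arXiv:2602.06958 (2026).

[15] C.H. Norton, S.A. Plotkin, and É. Tardos: Using separation algorithms in fixed dimension. *Journal of Algorithms*, **13** (1992), 79–98.

[16] K.D. Wayne: A polynomial combinatorial algorithm for generalized minimum cost flow. *Mathematics of Operations Research*, **27** (2002), 445–459.
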